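# A SHARP LOG-DETERMINANT BOUND ON THE MUTUAL INFORMATION OF DISCRETE PAIRWISE MODELS WITH MARGINALS BOUNDED BELOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much mutual information a kernel log-determinant can conceal in a discrete pairwise model with arbitrarily many variables. Suppose all marginal probabilities are at least $\alpha$, and let $G$ be the unregularised kernel generalised variance. We prove that the mutual information of every pairwise Markov random field is at most $G\exp\{K(G^{1/3}+G)\}$, where $K$ depends only on $\alpha$. The number of variables, the graph and the interaction strengths are unrestricted. The exponential growth cannot be avoided: for infinitely many $N$, there is an Ising model on $N$ unbiased spins for which both $G$ and the entropy are $O(\log N)$. We also treat continuous variables, assuming that the Parzen marginals are bounded below and that the kernel covariance is under a threshold independent of $N$. The bivariate Parzen estimates are then the marginals of a law whose mutual information is at most a constant times the kernel mutual information.

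## 1. INTRODUCTION

The mutual information of a large collection of random variables is difficult to compute, and is often replaced by a contrast built from covariances. Two such contrasts are the kernel generalised variance (KGV) of Bach and Jordan [1] and the kernel mutual information (KMI) of Gretton, Herbrich and Smola [2]. Each is the mutual information of Gaussian variables whose covariance is taken from a feature space. Their link with the true mutual information was derived for two variables close to independence, where the KMI is an approximate upper bound. The extension of this link to more variables was left open in [3].

A covariance depends only on the bivariate marginals, and three pairwise independent bits can be jointly dependent. What these contrasts might control is therefore the *least* mutual information compatible with the bivariate marginals, which we write $I_2$. This is the second order connected information of [4, 5]. It equals the mutual information for every pairwise Markov random field, including every Ising and Potts model. We ask whether a log-determinant bounds $I_2$ uniformly in the number $N$ of variables, and what happens far from independence.

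We give three results.

* For Parzen estimates whose marginals are bounded below, $I_2$ is at most a constant times the KMI, provided the kernel covariance is below a threshold. Neither the constant nor the threshold depends on $N$ (Theorem 1).
* For discrete variables with marginal probabilities at least $\alpha$, the unregularised KGV $G$ satisfies $I_2\le G\exp\{K_\alpha(G^{1/3}+G)\}$, with no assumption of weak dependence. Moreover, $I_2/G\to1$ uniformly in $N$ as $G\to0$ (Theorem 6).
* The exponential growth is attained by Ising models with no external field (Theorem 7). Such a model can have mutual information $N\log2-O(\log N)$ while $G=O(\log N)$.

Earlier work on determinants and discrete entropy addresses different questions. Wainwright and Jordan [6] bound the entropy from above by a log-determinant, which bounds the mutual information from below. Sessak and Monasson [7] obtain $G$ by summing part of a small-correlation expansion. Li and Risteski [8] use Gaussian rounding to construct laws of large entropy that match given moments approximately. Albanna et al. [9] show that the *smallest* entropy compatible with given correlations is $O(\log N)$; in our example the *largest* is. We are not aware of an earlier upper bound on $I_2$ in terms of $G$ that is uniform in $N$ and in the interactions.

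Section 2 gives the definitions. We treat the KMI near independence in Section 3, and remove that restriction for discrete variables in Section 4. Section 5 constructs the extremal Ising models.

## 2. PROBLEM STATEMENT

Let $X_1,\dots,X_N$ have joint law $P$ and marginals $\mu_i$. For a set $A$ of indices, write $P_A$ for the law of $X_A$ and $\mu_A=\bigotimes_{i\in A}\mu_i$, and let $\mu$ be the full product. With natural logarithms, define

$$I(P)=D(P\|\mu),\qquad I_2(P)=\inf\{I(Q): Q_{ij}=P_{ij}\text{ for all }i,j\}.$$

We call $P$ a *pairwise model* if $\log(dP/d\mu)$ is a sum of bounded functions of at most two variables. If $Q$ has the same bivariate marginals as such a model, then this sum has the same mean under $P$ and $Q$. Hence

$$I(Q)=D(Q\|P)+I(P),\tag{2.1}$$

and so $I_2(P)=I(P)$.

Suppose each variable has a feature vector $\phi_i=\phi_i(X_i)$, of finite positive dimension, with

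$$\mathbf E\phi_i=0,\qquad \mathbf E\phi_i\phi_i^\top=\mathbf I,\qquad \|\phi_i\|\le b,\qquad b^2\ge2.\tag{2.2}$$

Let $R$ be the matrix with blocks $R_{ij}=\mathbf E\phi_i\phi_j^\top$. Its eigenvalues $\lambda$ have average one, so the *generalised variance* is

$$G=-\tfrac12\log\det R=\tfrac12\sum_\lambda(\lambda-1-\log\lambda).\tag{2.3}$$

We say that $P$ is *$\alpha$-discrete* if each variable takes at least two values, and each value has probability at least $\alpha$. In this case we always take the coordinates of $\phi_i$ to be an orthonormal basis of the centred functions in $L^2(\mu_i)$. Then $\|\phi_i(x)\|^2=1/\mu_i(x)-1$, so (2.2) holds with $b^2=1/\alpha$. The $\mu_i$ and $R$ determine the bivariate marginals, and $G$ is the unregularised KGV. It is also the $N$-variable form of the Gaussian mutual information attached to discretised variables in [2].

The determinant cannot be replaced by a sum of squared correlations. For even $N$, let $P$ be uniform on the sign vectors with sum zero. The squared correlations add up to at most one. However, every law with the same correlations is supported on the same set, so $I_2\ge\frac12\log N$.

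Below, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

## 3. THE KERNEL MUTUAL INFORMATION NEAR INDEPENDENCE

Let $k\ge0$ be a continuous positive definite kernel on a bounded interval, with $\int k(x,y)\,dy=1$ and $k(x,x)\le\kappa$. A Gaussian window reflected at the endpoints is an example. Given observations $x^1,\dots,x^m$, the Parzen estimate $\hat P$ has density $m^{-1}\sum_l\prod_i k(x_i^l,y_i)$. We denote its marginal densities by $f_i$ and $f_{ij}$.

Put $\Phi(x)=k(x,\cdot)$. For $i\ne j$, let $C_{ij}$ be the empirical cross-covariance operator of $\Phi(x_i)$ and $\Phi(x_j)$, and put $C_{ii}=0$. We call the norm $\|C\|$ of this block operator the *kernel covariance*. If $f_i\ge\nu>0$ for all $i$, the KMI is

$$M=-\tfrac12\log\det(\mathbf I+C/\nu).$$

For $N=2$ this is (4.6) of [2], with both normalising constants set to $m\nu$.

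**Theorem 1 (The KMI for $N$ variables).** *If $f_i\ge\nu$ for all $i$ and $\|C\|\le\nu^4/(256\kappa^3)$, then*

$$I_2(\hat P)\le168\,(\kappa/\nu)^2M.$$

The kernel size is fixed here, and the hypothesis allows $M$ to be of order $N$. The proof combines Gaussian rounding, as in [8], with Krivine's method [10] for inverting the arcsine law.

**Lemma 2.** *Suppose that $dP_{ij}/d(\mu_i\otimes\mu_j)=1+c_{ij}$, where*

$$c_{ij}(y,y')=\langle\Psi_i(y),B_{ij}\Psi_j(y')\rangle.$$

*Here the $\Psi_i$ are finite dimensional with $\|\Psi_i\|\le1$, and $B$ is symmetric with $B_{ii}=0$. If $\|B\|\le1/16$ and $\|B_{ij}\|_{\rm HS}\le1/16$ for all $i,j$, then $I_2(P)\le28\|B\|_{\rm HS}^2$.*

*Proof.* By adding a coordinate on which $B$ vanishes, we may assume $\|\Psi_i\|=1$. For odd $n$, let $B^{(n)}$ have blocks

$$B^{(n)}_{ij}=(-1)^{(n-1)/2}\sinh(1)\,(2\pi B_{ij})^{\otimes n}.$$

This is a compression of $\pm\sinh(1)(2\pi B)^{\otimes n}$, so its norm is below $1/2$. Take independent vectors $Z^{(n)}\sim\mathcal N(0,\mathbf I+B^{(n)})$, and set

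$$g_i(y)=\sum_{n\text{ odd}}(n!\sinh 1)^{-1/2}\langle\Psi_i(y)^{\otimes n},Z_i^{(n)}\rangle .$$

The series converges uniformly almost surely, because $\mathbf E\|Z_i^{(n)}\|$ grows at most exponentially in $n$. Each $g_i(y)$ is standard normal, and $\mathbf E g_i(y)g_j(y')=\sin(2\pi c_{ij}(y,y'))$ for $i\neq j$. Since $|c_{ij}|\le1/16$, the arcsine law gives

$$\mathbf E[\operatorname{sgn}g_i(y)\operatorname{sgn}g_j(y')]=4c_{ij}(y,y').$$

Let $u_i=\frac12(\operatorname{sgn}g_i-\int\operatorname{sgn}g_i\,d\mu_i)$, so that $|u_i|\le1$. Given the Gaussian vectors, draw the $Y_i$ independently from $(1+u_i)\mu_i$. We have $\mathbf Eu_i(y)=0$. Also $\mathbf Eu_i(y)u_j(y')=c_{ij}(y,y')$, because $c_{ij}$ integrates to zero in either argument. Thus $Y$ has the required bivariate marginals.

We now use

$$x^2/3\le x-\log(1+x)\le x^2\qquad(|x|\le\tfrac12).\tag{3.1}$$

Each $B^{(n)}$ has trace zero, so the data processing inequality gives

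$$I_2(P)\le-\tfrac12\sum_n\log\det(\mathbf I+B^{(n)})\le\frac{\sinh^2 1}{2}\sum_{i\ne j}\sum_{n\text{ odd}}\|2\pi B_{ij}\|_{\rm HS}^{2n}\le28\|B\|_{\rm HS}^2.\qquad\square$$

*Proof of Theorem 1.* The reproducing property gives

$$f_{ij}(y,y')=f_i(y)f_j(y')+\langle\Phi(y),C_{ij}\Phi(y')\rangle.$$

Let $\Psi_i$ be the projection of $\nu\Phi/(\sqrt\kappa f_i)$ onto the span of the mapped observations, and let $B=\kappa C/\nu^2$. Then $\|B\|\le\nu^2/(256\kappa^2)\le1/16$, since $\nu\le\kappa$.

The trace norm of $C_{ij}$ is at most $\kappa$, so $\|B_{ij}\|_{\rm HS}^2\le\|B\|\kappa^2/\nu^2\le1/256$. Lemma 2 therefore applies. Finally, (3.1) gives $\|C/\nu\|_{\rm HS}^2\le6M$. $\square$

## 4. UPPER BOUNDS AWAY FROM INDEPENDENCE

We now drop the assumption of weak dependence. The next result says that, apart from $3G$ nats, the information needed to reproduce the covariances can be placed on a set of variables whose size does not depend on $N$. It applies to continuous as well as discrete variables.

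**Theorem 3 (A core of bounded size).** *Assume (2.2) and $G<\infty$. There is a set $H$ with*

$$|H|\le4\cdot10^6\,b^8\,G\,e^{59b^4G},$$

*and a law $Q$ with marginals $\mu_i$, feature covariance $R$, and $Q_H=P_H$, such that*

$$D(Q\,\|\,P_H\otimes\mu_{H^c})\le3G.$$

If $G=0$ we take $H=\emptyset$ and $Q=\mu$, so assume $G>0$. We first choose $H$, and then generate the remaining variables one at a time.

### 4.1. Choosing the core

For $i\notin A$, define the linear predictor of $\phi_i$ from $\phi_A$, its covariance and its total variance by

$$\ell_{i|A}=R_{iA}R_{AA}^{-1}\phi_A,\qquad\Sigma_{i|A}=R_{iA}R_{AA}^{-1}R_{Ai},\qquad s_{i|A}=\operatorname{tr}\Sigma_{i|A}.$$

The quantity $s_{i|A}$ increases with $A$. Order the variables in any way, and let $A_i$ be the set preceding $i$. Schur's determinant formula gives

$$\prod_i\det(\mathbf I-\Sigma_{i|A_i})=e^{-2G},\qquad\text{whence}\qquad\sum_i s_{i|A_i}\le2G.\tag{4.1}$$

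Write $s_i^*$ for $s_{i|A}$ when $A$ contains every other index. Placing $i$ last shows that $s_i^*\le2G$.

**Lemma 4.** *For every $\tau>0$ there is a set $H$ such that*

$$s_i^*\le\tau^2\quad\text{and}\quad\sup\|\ell_{i|H}\|\le\frac1{4b}\qquad\text{for all }i\notin H,$$

*and $|H|\le4b^2\tau^{-2}G\,e^{2+(4+50b^4)G}$. If $\tau^2\ge2G$, we may take $H=\emptyset$.*

*Proof.* By (2.3), every eigenvalue of $R$ is at least $\delta=e^{-2G-1}$. We also have

$$\lambda-1-\log\lambda\ge\frac{(\lambda-1)^2}{2\max(1,\lambda)}.$$

The $i$th diagonal block of $R^{-1}$ is $(\mathbf I-\Sigma)^{-1}\succeq\mathbf I+\Sigma$, where $\operatorname{tr}\Sigma=s_i^*$. Hence

$$\sum_i s_i^*\le\operatorname{tr}(R^{-1}-\mathbf I)=\sum_\lambda\frac{(\lambda-1)^2}{\lambda}\le\frac{4G}\delta .$$

The set $H_0=\{i:s_i^*>\tau^2\}$ therefore has at most $4G/(\delta\tau^2)$ elements.

Start with $A=H_0$. As long as some $i\notin A$ has $\sup\|\ell_{i|A}\|>1/(4b)$, add it to $A$. Let $H$ be the final set. If $\tau^2\ge2G$, then $H_0$ is empty and nothing is added.

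To bound $|H|$, we follow the potential

$$\Lambda(A)=\sup\ \phi_A^\top R_{AA}^{-1}\phi_A .$$

The mean of this quadratic form is the dimension of $\phi_A$, so $|A|\le\Lambda(A)\le b^2|A|/\delta$.

Consider a step that adds $i$. Abbreviate $\ell=\ell_{i|A}$ and $\Sigma=\Sigma_{i|A}$, and put $a=\sup\|\ell\|$. Then $a^2\le\|\Sigma\|\Lambda(A)$. Since $a>1/(4b)$, we also have $\|\phi_i-\ell\|\le b+a\le5b^2a$.

By block inversion, the quadratic form increases by $(\phi_i-\ell)^\top(\mathbf I-\Sigma)^{-1}(\phi_i-\ell)$. Bernoulli's inequality now gives

$$\Lambda(A\cup\{i\})\le\Lambda(A)\Big(1+25b^4\frac{\|\Sigma\|}{1-\|\Sigma\|}\Big)\le\Lambda(A)\det(\mathbf I-\Sigma)^{-25b^4}.$$

Multiplying over the steps and using (4.1), we obtain

$$|H|\le\Lambda(H)\le e^{50b^4G}\,b^2|H_0|/\delta.\qquad\square$$

### 4.2. Generating the remaining variables

If the conditional mean of each new feature vector were its linear predictor, the covariance would be exactly $R$. This is the conditional linear construction of Qaqish [11]. It usually produces negative probabilities, because the predictor is occasionally large.

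We repair the predictor by repeated truncation and projection, a device familiar from the theory of lacunary series. The main point is that the repairs do not accumulate as $N$ grows.

**Lemma 5.** *Let $0<\varepsilon\le e^{-16G}/3$ and $0<\tau\le\varepsilon/(112b^3)$, and let $H$ be given by Lemma 4. There is a law $Q$ with marginals $\mu_i$, feature covariance $R$, and $Q_H=P_H$, such that*

$$D(Q\,\|\,P_H\otimes\mu_{H^c})\le(1+\beta)(1+8\varepsilon^2e^{32G})\,G.$$

*Here $\beta=1/2$. If $H$ is empty, we may take $\beta=28b^3\tau/\varepsilon$.*

*Proof.* Label the variables outside $H$ by $1,\dots,n$. The *past* of $i$ consists of $H$ and $1,\dots,i-1$. Let $\ell_i,\Sigma_i,s_i$ refer to prediction from this set, so that $s_i\le\tau^2\le1/2$.

Draw $X_H$ from $P_H$. Given its past, draw $X_i$ from

$$(1+\langle m_i,\phi_i(x)\rangle)\,\mu_i(dx),\tag{4.2}$$

where $m_i$ is a function of the past, to be chosen with $\|m_i\|\le1/(2b)$. This is a probability measure, and the conditional mean of $\phi_i$ is $m_i$. For the rest of the proof, expectations and $L^2$ norms $\|\cdot\|_2$ refer to the law being constructed.

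Put $e_j=(\mathbf I-\Sigma_j)^{-1/2}(\phi_j-\ell_j)$. We split it as $e_j=d_j+w_j$, where

$$d_j=(\mathbf I-\Sigma_j)^{-1/2}(\phi_j-m_j),\qquad w_j=(\mathbf I-\Sigma_j)^{-1/2}(m_j-\ell_j).$$

The $d_j$ are martingale differences with $\|d_j\|\le2b$. Let $W_i^2=\sum_{j\le i}\|w_j\|_2^2$.

We maintain three properties before each step $i$:

1. The past has the prescribed marginals and feature covariance.
2. $\mathbf E[e_j\mid X_H]=0$ for $j<i$.
3. $W_{i-1}^2+\varepsilon^2\le\varepsilon^2\exp(16\sum_{j<i}s_j)$.

By the first, the coordinates of $e_1,\dots,e_{i-1}$ are orthonormal. Let $\Pi$ be the orthogonal projection onto their span, applied coordinatewise. By the third and (4.1), the number $\theta=W_{i-1}+\varepsilon$ satisfies

$$\theta^2\le2\varepsilon^2e^{32G}<1/4.\tag{4.3}$$

*Truncation.* Consider $f=\sum_{j<i}A_je_j$ with constant matrices $A_j$, so that $\|f\|_2^2=\sum_j\|A_j\|_{\rm HS}^2$. Let $S=\sum_jA_jd_j$. The Cauchy–Schwarz inequality gives $\|f-S\|_2\le W_{i-1}\|f\|_2$.

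A centred vector $\Delta$ with $\|\Delta\|\le c$ satisfies $\mathbf E\|x+\Delta\|^4\le\|x\|^4+6c^2\|x\|^2+c^4$ for every fixed $x$. Summing this along the martingale, with $c_j=2b\|A_j\|$, gives

$$\mathbf E\|S\|^4\le3\Big(\sum_jc_j^2\Big)^2\le49b^4\|f\|_2^4 .$$

Let $\bar S$ equal $S$ when $\|S\|\le7b^2\|f\|_2/\varepsilon$, and zero otherwise. Then $\|S-\bar S\|_2\le\varepsilon\|f\|_2$. Define $\mathcal Tf=\bar S-\mathbf E[\bar S\mid X_H]$. Since $\mathbf E[f\mid X_H]=0$, we have

$$\mathbf E[\mathcal Tf\mid X_H]=0,\qquad\sup\|\mathcal Tf\|\le14b^2\|f\|_2/\varepsilon,\qquad\|f-\mathcal Tf\|_2\le\theta\|f\|_2.\tag{4.4}$$

*Exact correction.* The function $f_0=\ell_i-\ell_{i|H}$ has the form just considered, and $\|f_0\|_2^2\le s_i$. Define

$$f_{p+1}=f_p-\Pi\mathcal Tf_p,\qquad u=\sum_{p\ge0}\mathcal Tf_p,\qquad m_i=\ell_{i|H}+u.$$

By (4.3) and (4.4), $\|f_p\|_2\le2^{-p}\|f_0\|_2$. The series therefore converges uniformly, and

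$$\sup\|u\|\le28b^2\tau/\varepsilon\le1/(4b).$$

Thus $\|m_i\|\le1/(2b)$, as required. Telescoping gives $\Pi u=f_0$, so

$$m_i-\ell_i=u-f_0=\sum_p(\mathrm{id}-\Pi)(\mathcal Tf_p-f_p),\qquad\|m_i-\ell_i\|_2^2\le4\theta^2s_i.\tag{4.5}$$

*Completing the induction.* The difference $m_i-\ell_i$ has conditional mean zero given $X_H$, which proves property 2 for $e_i$. It is also orthogonal to $e_1,\dots,e_{i-1}$, and hence to the constants and to every feature of the past.

It follows that $\mathbf Em_i=0$, so averaging (4.2) returns $\mu_i$. It also follows that $\mathbf E\phi_i\phi_j^\top=\mathbf E\ell_i\phi_j^\top=R_{ij}$ for $j$ in the past. This proves property 1. Property 3 follows from

$$W_i^2+\varepsilon^2\le W_{i-1}^2+\varepsilon^2+8\theta^2s_i\le(W_{i-1}^2+\varepsilon^2)(1+16s_i).$$

*The divergence.* The function $h=\langle m_i,\phi_i\rangle$ satisfies $|h|\le\beta$, $\int h\,d\mu_i=0$ and $\int h^2d\mu_i=\|m_i\|^2$. For $|h|\le1$,

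$$(1+h)\log(1+h)\le h+\tfrac12h^2(1+|h|).$$

By the chain rule, the divergence is at most $\frac12(1+\beta)\sum_i\|m_i\|_2^2$. Orthogonality, (4.3) and (4.5) give $\|m_i\|_2^2\le(1+8\varepsilon^2e^{32G})s_i$. The lemma now follows from (4.1). $\square$

*Proof of Theorem 3.* Take $\varepsilon=e^{-16G}/3$ and $\tau=\varepsilon/(112b^3)$. Lemma 5 bounds the divergence by $3G$. Lemma 4 gives

$$|H|\le4e^2\,336^2\,b^8G\,e^{(36+50b^4)G},$$

which implies the stated bound because $b^4\ge4$. $\square$

### 4.3. Discrete variables

**Theorem 6 (Upper bound on the mutual information).** *There is a constant $K$, depending only on $\alpha$, such that every $\alpha$-discrete law satisfies*

$$I_2(P)\le G\exp\{K(G^{1/3}+G)\}.$$

*Moreover, $I_2(P)=G\,(1+O(G^{1/3}))$ as $G\to0$, with a constant depending only on $\alpha$. For $\alpha$-discrete pairwise models, both statements hold with $I(P)$ in place of $I_2(P)$.*

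*Proof.* We may assume $0<G<\infty$. The laws $Q$ constructed above have the bivariate marginals of $P$.

If $G$ is below a constant $G_0(\alpha)$, Lemma 5 applies with $\tau=\sqrt{2G}$, $\varepsilon=G^{1/6}$ and $H=\emptyset$. It gives $I_2\le G(1+O(G^{1/3}))$. For $G\ge G_0$, Theorem 3 gives

$$I_2\le I(P_H)+3G\le|H|\log(1/\alpha)+3G\le K'_\alpha\,G\,e^{59G/\alpha^2}.$$

These two estimates prove the upper bound.

For the lower estimate, put $h=\sum_{i<j}\phi_i^\top R_{ij}\phi_j$ and $\sigma^2=\sum_{i<j}\|R_{ij}\|_{\rm HS}^2$. Under $\mu$, the function $h$ has mean zero and variance $\sigma^2$. Under any law with the bivariate marginals of $P$, its mean is $\sigma^2$.

Hypercontractivity for functions of degree two, on a product space with one-dimensional probabilities at least $\alpha$, gives $\|h\|_{L^p(\mu)}\le p\sigma/\alpha$ for $p\ge2$ [12, Theorem 10.21]. Thus $\mathbf E_\mu e^h=1+\sigma^2/2+O(\sigma^3)$ for small $\sigma$. The variational formula for the divergence yields

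$$I_2\ge\sigma^2-\log\mathbf E_\mu e^h=\sigma^2/2-O(\sigma^3).$$

Finally, (2.3) gives $\sigma^2/2=G(1+O(\sqrt G))$. $\square$

## 5. ISING MODELS ATTAINING THE EXPONENTIAL RATE

The proof of Lemma 4 permits the core to double in size each time a constant is added to $G$. We now show that this really occurs.

**Theorem 7 (Sharpness).** *There is an absolute constant $K$ with the following property. For every integer $T\ge1$, there is an Ising model on $\{\pm1\}^N$, with $2^T\le N\le K2^T$, finite couplings and no external field, whose entropy and generalised variance are both at most $KT$. In particular,*

$$G=O(\log N),\qquad I=N\log2-O(\log N).$$

We build nearly orthogonal spins from $O(T)$ random bits. The spins are arranged in levels of doubling size, and their first and second moments force each level to be a prescribed function of those bits.

### 5.1. Three ingredients

**Conference matrices.** We use the standard doubling rule for skew Hadamard matrices:

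$$D_1=(0),\qquad D_{2n}=\begin{pmatrix}D_n&D_n+\mathbf I\\D_n-\mathbf I&-D_n\end{pmatrix}.$$

By induction, $D_n$ is skew-symmetric, has entries $\pm1$ off the diagonal, and satisfies $D_n^2=-(n-1)\mathbf I$.

Let $\mathbf e_J$ be the $J$th unit vector, and write

$$[a,c]_{n,J}=aD_n\mathbf e_J+c\,\mathbf e_J .$$

For signs $a,c$ this is a vector of $n$ spins, which we call a *word*. Its *marked entry* is the entry $c$ at position $J$. Multiplication by $D_n$ exchanges the roles of the two signs:

$$D_n[a,c]_{n,J}=[c,-(n-1)a]_{n,J}.\tag{5.1}$$

A sign stored in a single entry, where it hardly affects the correlations, can therefore dictate almost all of another word.

Index the positions in a word of length $2n$ by pairs $(\beta,J)$, with $\beta\in\{0,1\}$. From the recursion, half number $\gamma\in\{0,1\}$ of $[a,c]_{2n,(\beta,J)}$ is

$$[(-1)^{\gamma\beta}a,\ c']_{n,J},\qquad c'=\begin{cases}c&\gamma=\beta,\\(-1)^\gamma a&\gamma\ne\beta.\end{cases}\tag{5.2}$$

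**A sign pattern of low rank.** We use a familiar example from the study of sign rank (see [13] for background). The four vectors of $\{\pm1\}^3$ with coordinate product one have inner product $3$ with themselves and $-1$ with each other. The signs of these inner products form a Hadamard matrix of order four. Up to signed permutations of rows and columns, this is the character table of $\mathbb F_2^2$.

Taking tensor cubes gives vectors $p_v,q_z\in\{\pm1\}^{27}$ with

$$\operatorname{sgn}\langle p_v,q_z\rangle=(-1)^{v\cdot z},\qquad v,z\in\mathbb F_2^6 .$$

Append five zeros to each $p_v$ and five ones to each $q_z$, and index their coordinates by $w\in\mathbb F_2^5$. The inequality $64\ge2\cdot27$ is what allows the levels to double.

**A bent function** [14]. On $\mathbb F_2^{16}$, the function $\rho(l)=(-1)^{l_1l_2+\dots+l_{15}l_{16}}$ satisfies

$$\sum_l(-1)^{u\cdot l}\rho(l+y)=256\,\rho(u)(-1)^{u\cdot y}.\tag{5.3}$$

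We combine the last two ingredients in a matrix $L$. Its rows are indexed by $h=(u,v)\in\mathbb F_2^{16}\times\mathbb F_2^6$, its columns by $k=(l,w)\in\mathbb F_2^{16}\times\mathbb F_2^5$, and

$$L_{hk}=\rho(u)(-1)^{u\cdot l}p_v(w).$$

### 5.2. The spins

Let $r=2^{21}$ and $n_t=2^{26+t}$. We take the following independent uniform *seeds*:

* a position $\zeta_{-1}=J_0$ in a word of length $n_0$;
* pairs $\zeta_t=(\epsilon_t,\omega_t)\in\{\pm1\}\times\mathbb F_2^{21}$, for $0\le t\le T+1$.

Let $\beta_t$ be the first bit of $\omega_t$, and put $J_{t+1}=(\beta_t,J_t)$.

For $0\le t\le T$, level $t$ consists of the $r$ words

$$X_{t,k}=[\varphi_{t,k},\psi_{t,k}]_{n_t,J_t},\qquad\varphi_{t,k}=\epsilon_t(-1)^{k\cdot\omega_t},\qquad k\in\mathbb F_2^{21}.$$

It remains to define the marked entries $\psi_{t,k}$.

Summing over $l$ shows that $(L\varphi_t)_{(u,v)}$ vanishes unless $u$ equals the first sixteen bits of $\omega_t$. In that case it is nonzero, because a sum of 27 signs is odd. We call these 64 rows *exceptional*. Each has first bit $\beta_t$.

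Split the 22 bits $(\beta_t,\omega_{t+1})$ as $(y,z)\in\mathbb F_2^{16}\times\mathbb F_2^6$, and set

$$\psi^*_{t,(l,w)}=\epsilon_{t+1}\,\rho(l+y)\,q_z(w).$$

Put $\psi_0=\psi_0^*$. Regarding $(\beta_t,k)$ as a row of $L$, define

$$\psi_{t+1,k}=\begin{cases}-\operatorname{sgn}(L\varphi_t)_{(\beta_t,k)}&\text{if this row is exceptional},\\ \psi^*_{t+1,k}&\text{otherwise}.\end{cases}\tag{5.4}$$

Both $\varphi_t$ and $\psi_t$ are functions of the *window* $V_t=(\zeta_{t-1},\zeta_t,\zeta_{t+1})$, which takes a bounded number of values.

For a row $h=(\gamma,k)$, let $X^h_{t+1}$ denote half number $\gamma$ of $X_{t+1,k}$. By (5.2),

$$X^h_{t+1}=[\sigma_h,\xi_h]_{n_t,J_t},\qquad\sigma_h=\epsilon_{t+1}(-1)^{h\cdot(\beta_t,\omega_{t+1})},\tag{5.5}$$

where $\sigma_h$ and $\xi_h$ are signs determined by $V_{t+1}$. We compare this half word with a linear function of level $t$, which we evaluate using (5.1):

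$$F_t^h:=D_{n_t}\sum_kL_{hk}X_{t,k}=\big[(L\psi_t)_h,\,-(n_t-1)(L\varphi_t)_h\big]_{n_t,J_t}.\tag{5.6}$$

**Lemma 8.** *For all values of the seeds, the following hold.*

1. *The unmarked entries of $F_t^h$ are nonzero. Its marked entry is nonzero exactly when $h$ is exceptional.*
2. *$X_{t+1}^h$ agrees with the sign of $F_t^h$ at every nonzero entry.*
3. *$\|F_t^h\|_1$ is a function of $V_t$.*

*Proof.* By (5.3),

$$(L\psi_t^*)_{(u,v)}=256\,\epsilon_{t+1}(-1)^{u\cdot y}\langle p_v,q_z\rangle.$$

This has sign $\sigma_h$ and modulus at least 256. The vectors $\psi_t$ and $\psi_t^*$ differ in at most 64 entries, which changes the sum by at most 128. Hence $(L\psi_t)_h$ is nonzero and has sign $\sigma_h$.

The statements about marked entries follow from (5.2), (5.4) and (5.6). Finally,

$$\|F_t^h\|_1=(n_t-1)\big(|(L\psi_t)_h|+|(L\varphi_t)_h|\big).\qquad\square$$

We add $O(T)$ further spins to record the windows. Let $\eta_0,\dots,\eta_T$ be independent of each other and of the seeds, and uniform on $\{(1,0),(0,1),(1,1)\}$. For each value $a$ of $V_t$, define two *flags*

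$$(A_{t,a},A'_{t,a})=\mathbf 1\{V_t=a\}\,\eta_t .$$

The corresponding spins are $2A_{t,a}-1$ and $2A'_{t,a}-1$. The randomness in $\eta_t$ keeps the covariance nonsingular.

Let $X$ collect all word entries and flag spins, and let $P$ be its law.

### 5.3. The moments force small entropy

**Lemma 9.** *Every law $Q$ on the spins with the same first and second moments as $P$ is supported on at most $e^{O(T)}$ points.*

*Proof.* We use one principle throughout. If a polynomial of degree at most two vanishes $P$-almost surely and is nonnegative $Q$-almost surely, then it vanishes $Q$-almost surely.

*The seeds.* Apply the principle first to products of two flags that assign conflicting values to a seed. These products vanish. The quadratic

$$E_{t,a}=A_{t,a}+A'_{t,a}-A_{t,a}A'_{t,a}$$

indicates that at least one flag for $(t,a)$ is raised. Thus $1-\sum_aE_{t,a}\ge0$, and this polynomial also vanishes.

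Under $Q$, the flags therefore select exactly one value for each window, and the selected values agree on overlaps. They define a sequence of seeds, whose joint law we shall not need. We prove by induction that every word is the prescribed function of these seeds.

*Level zero.* This level is prescribed by $V_0$. If the value $a$ prescribes the sign $x$ for a spin $X_j$, apply the principle to $(A_{0,a}+A'_{0,a})(1-xX_j)$.

*Unmarked entries.* Suppose level $t$ is as prescribed. By Lemma 8, $\|F_t^h\|_1=\mathcal N_h(V_t)$ for some function $\mathcal N_h$. The quadratic

$$\sum_aE_{t,a}\,\mathcal N_h(a)-\langle X^h_{t+1},F_t^h\rangle$$

is nonnegative under $Q$ and zero under $P$. Hence $X^h_{t+1}$ agrees with the sign of $F_t^h$ wherever the latter is nonzero. This fixes all unmarked entries of the half words, and fixes the exceptional half words completely.

*Marked entries.* Fix a value $a$ of $V_{t+1}$. It determines the signs $\sigma_h,\xi_h$ in (5.5) and the set of exceptional rows. Choose an exceptional row $h_0$.

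On the event $V_{t+1}=a$, the unmarked entries of $X_{t+1}^h$ sum to $\sigma_h\mathbf 1^\top D_{n_t}\mathbf e_{J_t}$. Comparing with $h_0$, we find that the marked entry of $X_{t+1}^h$ equals

$$Y_{h,a}=\mathbf 1^\top X_{t+1}^h-\sigma_h\sigma_{h_0}\big(\mathbf 1^\top X_{t+1}^{h_0}-\xi_{h_0}\big).$$

This is an affine function of the spins, with coefficients depending only on $h$ and $a$. The quadratic

$$(A_{t+1,a}+A'_{t+1,a})(1-\xi_hY_{h,a})$$

is nonnegative under $Q$ and zero under $P$. The marked entry is therefore $\xi_h$, which completes the induction.

All spins are thus functions of the $O(T)$ flags. $\square$

### 5.4. The determinant

**Lemma 10.** *The Gram matrix $\Gamma$ of the functions $(1,X)$ in $L^2(P)$ satisfies $-\log\det\Gamma=O(T)$.*

*Proof.* First let $\Gamma_0$ be the Gram matrix of the constant and the word entries. The constant and the functions

$$\sqrt{n_t/(n_t-1)}\ \varphi_{t,k}\,(D_{n_t})_{jJ_t}\tag{5.7}$$

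are orthonormal. Indeed, the signs $\epsilon_t$ separate the levels. Within a level, the characters of $\omega_t$ separate the words, since $\omega_t$ is independent of $J_t$. Within a word, $J_t$ is uniform and the rows of $D_{n_t}$ are orthogonal.

Let $U$ be the isometry taking a coefficient vector to the corresponding combination of these functions. Let $U+\Delta$ be the analogous map for the constant and the actual word entries.

For one word, $\Delta$ has two parts. The first rescales (5.7), and has norm at most $1/n_t$. The second consists of the orthogonal functions $\psi_{t,k}\mathbf 1\{J_t=j\}$, each of norm $n_t^{-1/2}$. The restriction of $\Delta$ to one word thus has operator norm at most $2n_t^{-1/2}$, and squared Hilbert–Schmidt norm at most 4. Consequently

$$\|\Delta\|^2\le\sum_t4r/n_t\le1/4,\qquad\|\Delta\|_{\rm HS}^2\le4r(T+1).$$

The matrix $\Gamma_0=(U+\Delta)^*(U+\Delta)$ has unit diagonal and eigenvalues at least $1/4$. Also $\|\Gamma_0-\mathbf I\|_{\rm HS}\le3\|\Delta\|_{\rm HS}$. Since $\lambda-1-\log\lambda\le4(\lambda-1)^2$ for $\lambda\ge1/4$, it follows that $-\log\det\Gamma_0=O(T)$.

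The word entries are functions of the seeds. The Schur complement of $\Gamma_0$ in $\Gamma$ therefore dominates the expected conditional covariance of the flag spins given the seeds. That matrix is block diagonal, with $O(T)$ blocks

$$4P(V_t=a)\operatorname{Cov}(\eta_t)\succeq\tfrac49P(V_t=a)\,\mathbf I.$$

The probabilities $P(V_t=a)$ are bounded below by an absolute constant. The Schur complement thus contributes a further $O(T)$. $\square$

*Proof of Theorem 7.* Take an independent uniform sign $Z_0$, and put $Z=(Z_0,Z_0X)$. The number $N$ of these spins lies between $2^T$ and a constant times $2^T$. They are unbiased, and their correlation matrix is $\Gamma$.

Under any law with this correlation matrix, the products $Z_0Z_j$ have the first and second moments of $X$. By Lemma 9, every such law has entropy $O(T)$.

For $0<\delta<1$, let $P^\delta$ maximise the entropy among laws with zero means and correlation matrix $(1-\delta)\Gamma+\delta\mathbf I$. A strictly positive law meets these constraints, namely a mixture of the law of $Z$ with the uniform law. The maximiser is therefore strictly positive, and Lagrange multipliers show that it is an Ising model. By uniqueness it is invariant under a global change of sign, so it has no external field.

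As $\delta\to0$, every limit point of $P^\delta$ has correlation matrix $\Gamma$. By continuity and Lemma 10, both the entropy and the generalised variance of $P^\delta$ are $O(T)$ for small enough $\delta$. $\square$

Theorems 6 and 7 together describe the worst case at both ends of the scale.

**Corollary 11.** *Fix $0<\alpha\le1/2$. Let $\Omega_\alpha(g)$ be the supremum of $I(P)$ over all $\alpha$-discrete pairwise models with $G\le g$, on any number of variables. Then $\Omega_\alpha(g)$ is finite for every $g$, and*

$$\Omega_\alpha(g)\sim g\quad(g\to0),\qquad\log\Omega_\alpha(g)=\Theta(g)\quad(g\to\infty).$$

*Proof.* Theorem 6 gives the upper bounds. Applied to two weakly correlated spins, it also gives the lower bound for small $g$. For large $g$, use Theorem 7 with $T=\lfloor g/K\rfloor$. $\square$

## 6. CONCLUSIONS

We have shown that the generalised variance controls the mutual information of discrete pairwise models with marginal probabilities bounded below, whatever the number of variables and the strength of their interactions. The two quantities agree asymptotically when the generalised variance is small. When it is large, the mutual information can be exponentially larger, and this is the worst possible order of growth.

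Our bounds concern $I_2$, so they say nothing about higher order dependence in laws that are not pairwise models. The constants are large, and we have not identified the constant in the exponent. We do not know whether the lower bound on the marginal probabilities can be removed. Nor do we know the best bound for Parzen estimates above the threshold of Theorem 1. The construction in Section 5 depends on single entries of long words, so smoothing may reduce the exponential growth.

## 7. REFERENCES

[1] F. R. Bach and M. I. Jordan, "Kernel independent component analysis," *Journal of Machine Learning Research*, vol. 3, 2002.

[2] A. Gretton, R. Herbrich and A. J. Smola, "The kernel mutual information," in *Proc. ICASSP*, 2003.

[3] A. Gretton, R. Herbrich, A. Smola, O. Bousquet and B. Schölkopf, "Kernel methods for measuring independence," *Journal of Machine Learning Research*, vol. 6, 2005.

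[4] S. Amari, "Information geometry on hierarchy of probability distributions," *IEEE Transactions on Information Theory*, vol. 47, 2001.

[5] E. Schneidman, S. Still, M. J. Berry and W. Bialek, "Network information and connected correlations," *Physical Review Letters*, vol. 91, 2003.

[6] M. J. Wainwright and M. I. Jordan, "Log-determinant relaxation for approximate inference in discrete Markov random fields," *IEEE Transactions on Signal Processing*, vol. 54, 2006.

[7] V. Sessak and R. Monasson, "Small-correlation expansions for the inverse Ising problem," *Journal of Physics A*, vol. 42, 2009.

[8] Y. Li and A. Risteski, "Approximate maximum entropy principles via Goemans–Williamson with applications to provable variational methods," in *Advances in Neural Information Processing Systems*, 2016.

[9] B. F. Albanna, C. Hillar, J. Sohl-Dickstein and M. R. DeWeese, "Minimum and maximum entropy distributions for binary systems with known means and pairwise correlations," *Entropy*, vol. 19, 2017.

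[10] J.-L. Krivine, "Constantes de Grothendieck et fonctions de type positif sur les sphères," *Advances in Mathematics*, vol. 31, 1979.

[11] B. F. Qaqish, "A family of multivariate binary distributions for simulating correlated binary variables with specified marginal means and correlations," *Biometrika*, vol. 90, 2003.

[12] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[13] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *Journal of Computer and System Sciences*, vol. 65, 2002.

[14] O. S. Rothaus, "On 'bent' functions," *Journal of Combinatorial Theory, Series A*, vol. 20, 1976.
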